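# Fejér Monotonicity Obstructs Strong Convergence of Bregman Methods for Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bregman projection methods for monotone variational inequalities are usually proved to converge only weakly. We ask whether a different Bregman distance, or a different Fejér monotone method, could guarantee convergence in norm. The answer is negative in every infinite-dimensional real Banach space and for every everywhere finite, continuous, Gâteaux differentiable, non-affine convex kernel. Every deterministic Fejér monotone method that uses finitely many evaluations or proximal steps per iteration fails to converge in norm to a solution of some solvable smooth convex minimization problem. The proof needs only a sign condition on the increments, which momentum methods also satisfy. In Hilbert space we give one explicit problem on which Gibali's Bregman subgradient extragradient method converges weakly but not in norm, for every Fréchet differentiable strongly convex kernel and a dense open set of starting points. For strongly convex kernels on Hilbert space whose gradient is uniformly continuous on bounded sets, an arbitrarily small relaxation of the sign condition permits norm convergence, with one evaluation per iteration.

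*2020 Mathematics Subject Classification.* 47J20, 47J25, 65K15, 90C25.

*Key words and phrases.* Variational inequalities, Bregman distance, Fejér monotonicity, strong convergence, subgradient extragradient method.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Banach space $X$, and let $\mathcal F:C\to X^*$ be monotone. The variational inequality (VI) asks for $x^*\in C$ with

$$\langle \mathcal F(x^*),x-x^*\rangle\ge 0\quad\text{for all }x\in C. \tag{1.1}$$

We write $\mathrm{Sol}(\mathcal F,C)$ for the set of such points. All our counterexamples belong to the following special case.

**Example 1.1.** If $\varphi:X\to\mathbb R$ is convex and differentiable, then $\mathrm{Sol}(\nabla\varphi,C)$ is the set of minimizers of $\varphi$ on $C$.

For Lipschitz mappings on a Hilbert space, the basic algorithm for (1.1) is Korpelevich's extragradient method [20]. Popov [24] saved one of its two evaluations of $\mathcal F$, and Censor, Gibali and Reich [10] replaced one of its two projections by a projection onto a half-space. Malitsky and Semenov [21] combined these savings. Semenov [26] and Gibali [13] then replaced the squared norm by the Bregman distance $D$ of a convex function $f$.

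The convergence theorem of [13], like its predecessors in Hilbert space, gives weak convergence. It rests on a Fejér inequality

$$D(z,x^{k+1})+\delta_{k+1}\le D(z,x^k)+\delta_k\quad\text{for all }z\in\mathrm{Sol}(\mathcal F,C), \tag{1.2}$$

where $0\le\delta_k\to0$. Norm convergence is usually obtained by adding an anchoring step or a hybrid projection, and (1.2) is then lost.

The freedom to choose $f$ suggests another route. Can some Bregman distance make the method itself converge in norm? If not, can any other method that satisfies (1.2) do so? We prove three results.

1. **An impossibility theorem** (Theorem 3.4). Let $X$ be infinite-dimensional, and let $f:X\to\mathbb R$ be continuous, convex, Gâteaux differentiable and not affine. No deterministic method that satisfies (1.2) converges in norm to a solution of every solvable unconstrained smooth convex problem. The method may use unlimited memory, finite line searches and exact proximal steps. The same holds if (1.2) is replaced by the requirement that $\nabla f(x^k)-\nabla f(x^{k+1})$ be a nonnegative combination of values of $\mathcal F$. For strongly convex $f$ on Hilbert space, a version for (1.2) holds on every feasible set with the starting point in its interior, including bounded sets.

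2. **Sharpness** (Theorem 3.8). In Hilbert space, let $f$ be strongly convex with $\nabla f$ uniformly continuous on bounded sets. Correcting each step of Gibali's method by an arbitrarily small fraction of its length gives norm convergence for every solvable monotone Lipschitz VI.

3. **One example for all kernels** (Theorem 4.1 and Corollary 4.2). Every infinite-dimensional Hilbert space carries an explicit problem, with a unique solution, on which the uncorrected method converges weakly but not in norm. This happens for every Fréchet differentiable strongly convex $f$, every admissible step size, and a dense open set of starting points.

Section 2 collects the tools. Section 3 describes the methods and proves the first two results. Section 4 contains the explicit example, and Section 5 concludes.

### 1.1. Relation to previous work

Failure of norm convergence has been established one algorithm at a time. Genel and Lindenstrauss [12] treated averaged iterations, and Baillon [1] treated gradient flows. Güler [14] treated the proximal point method, answering a question of Rockafellar [25]. Hundal [18] treated alternating projections, and his example was adapted to further methods in [5, 9]. Recent papers deal with Cesàro means [6, 7] and with FISTA and Nesterov's method [11].

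Each of these results concerns a prescribed recursion, or a parametric family of recursions, in the Hilbert norm. Theorem 3.4 prescribes neither the recursion nor the geometry. Bauschke and Combettes [3] showed how to modify Fejér monotone methods so that they converge in norm. Our theorem shows that, within the model of Section 3, every such modification must give up Fejér monotonicity. We know of no earlier result of this kind, even for $f=\frac12\|\cdot\|^2$. For the general theory of Bregman monotone sequences, see [2].

Several ideas are borrowed. Turning slowly through an orthonormal sequence is the mechanism of [12, 18]. Resisting oracles come from Nemirovski and Yudin [22], and their smoothing by infimal convolution is used in [15]. Our greedy selection is of the type used by Brezis and Browder [8]. Theorem 3.8 uses Halpern's anchoring [16] in the dual form of [19]. Separate treatment of summable and nonsummable adaptive weights appears in [17].

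## 2. Preliminaries

Throughout, $\mathcal H$ and $E$ denote real Hilbert spaces.

**Definition 2.1.** A *kernel* is a continuous, convex, Gâteaux differentiable function $f:X\to\mathbb R$ that is not affine. Its tangent functions and its Bregman distance are

$$\ell_x(w)=f(x)+\langle\nabla f(x),w-x\rangle,\qquad D(w,x)=f(w)-\ell_x(w).$$

A kernel on $\mathcal H$ is *strongly convex* if $D(w,x)\ge\frac12\|w-x\|^2$ for all $w,x$. Thus we normalize the modulus to be $1$.

The gradient of a kernel is locally bounded and norm-to-weak* continuous [23]. Hence $\ell_x(w)$ and $D(w,x)$ are jointly norm continuous. Adding a continuous affine function to $f$ changes neither $D$ nor differences of gradients. We also have

$$D(w,x)-D(w,v)-D(v,x)=\langle\nabla f(v)-\nabla f(x),w-v\rangle. \tag{2.1}$$

For a strongly convex kernel on $\mathcal H$, the map $\nabla f$ is a bijection whose inverse $\nabla f^*$ is $1$-Lipschitz, and

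$$D(w,\nabla f^*(\xi))=f(w)+f^*(\xi)-\langle\xi,w\rangle. \tag{2.2}$$

The Bregman projection $\Pi_C(x)$ is the unique $v\in C$ satisfying

$$\langle\nabla f(x)-\nabla f(v),w-v\rangle\le0\quad\text{for all }w\in C. \tag{2.3}$$

See [2, 4] for these facts. We also use Minty's lemma: if $\mathcal F$ is monotone and continuous, then $z\in C$ solves (1.1) exactly when $\langle\mathcal F(w),w-z\rangle\ge0$ for all $w\in C$. In particular, the solution set is closed and convex.

**Definition 2.2.** A vector $d$ is a *recession direction* of a nonempty convex set $S$ if $S+\tau d\subset S$ for all $\tau\ge0$. A sequence $\{x^k\}$ is *recession monotone* with respect to $S$ if

$$\langle\nabla f(x^{k+1})-\nabla f(x^k),d\rangle\ge0 \tag{2.4}$$

for every $k$ and every recession direction $d$ of $S$.

**Lemma 2.3.** *Let $\mathcal F$ be monotone and continuous, and let $S=\mathrm{Sol}(\mathcal F,C)\ne\emptyset$. Each of the following implies that $\{x^k\}$ is recession monotone with respect to $S$.*

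1. *There are real numbers $c_k$ with $D(z,x^{k+1})\le D(z,x^k)+c_k$ for all $z\in S$.*
2. *Each $\nabla f(x^k)-\nabla f(x^{k+1})$ is a finite nonnegative combination of vectors $\mathcal F(y)+n$, where $y\in C$ and $n$ lies in the normal cone to $C$ at $y$.*

*Proof.* Let $z\in S$ and let $d$ be a recession direction. The function $\tau\mapsto D(z+\tau d,x^{k+1})-D(z+\tau d,x^k)$ is affine, with slope $-\langle\nabla f(x^{k+1})-\nabla f(x^k),d\rangle$. In case 1 it is bounded above on $[0,\infty)$, so its slope is nonpositive.

In case 2, monotonicity gives $\langle\mathcal F(y)+n,y-z-\tau d\rangle\ge0$ for all $\tau\ge0$. Hence $\langle\mathcal F(y)+n,d\rangle\le0$. □

Our constructions use a family of shrinking cones. Let $e_0,e_1,\dots$ be orthonormal in $E$. For an integer $j\ge1$ and $s\in[0,1]$, put

$$K_{j+s}=\Big\{\sum_{i\ge j}c_ie_i\in E:\ c_i\ge0\text{ for all }i,\quad c_j\le(1-s)(c_j+c_{j+1})\Big\}. \tag{2.5}$$

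The two definitions of $K_{j+1}$ agree. Set $K_\infty=\{0\}$. All these cones are orthogonal to $e_0$.

**Lemma 2.4.** *The sets $K_t$ are closed convex cones with the following properties.*

1. *They decrease with $t$. If $t_k$ is nondecreasing with limit $\bar t\le\infty$, then $\bigcap_kK_{t_k}=K_{\bar t}$.*
2. *If $j\le t<t'\le j+1$ and $p\in K_t$, then $p+\tau(e_{j+1}-e_j)\in K_{t'}$ for some $\tau\in[0,2(t'-t)\|p\|]$.*

*Proof.* Only part 2 is not immediate from (2.5). Write $t'=j+s'$, $p=\sum c_ie_i$ and $\sigma=c_j+c_{j+1}$. Take $\tau=\max\{0,c_j-(1-s')\sigma\}$. Then $\tau\le c_j$ and $\tau\le(t'-t)\sigma$. Moving the amount $\tau$ from $c_j$ to $c_{j+1}$ preserves $\sigma$ and gives the required inequality. □

For a convex Lipschitz function $g:E\to\mathbb R$, let

$$\hat g(w)=\min_{p\in E}\big\{g(p)+\tfrac12\|w-p\|^2\big\}$$

be its Moreau envelope, and let $\operatorname{prox}_g(w)$ be the minimizing point. The function $\hat g$ is convex and has the same minimizers as $g$. Its gradient is $1$-Lipschitz and satisfies $\nabla\hat g(w)=w-\operatorname{prox}_g(w)\in\partial g(\operatorname{prox}_g(w))$; see [4]. The next lemma follows directly.

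**Lemma 2.5.** *Let $g'\ge g$ be convex Lipschitz functions that agree at $\operatorname{prox}_g(w)$. Then $\operatorname{prox}_{g'}(w)=\operatorname{prox}_g(w)$. The envelope of $g'$ majorizes that of $g$, and the two envelopes have the same value and gradient at $w$.*

**Lemma 2.6** ([27]). *Let $V_k\ge0$ satisfy $V_{k+1}\le(1-\alpha_k)V_k+\alpha_k\gamma_k$, where $\alpha_k\in[0,1]$, $\sum\alpha_k=\infty$ and $\limsup\gamma_k\le0$. Then $V_k\to0$.*

## 3. The algorithms

Fix $C$ and a starting point $x^0$. Let $\mathcal P$ be the class of convex differentiable functions $\varphi:X\to\mathbb R$ that have a $1$-Lipschitz gradient and attain their minimum over $C$.

**Definition 3.1.** A *query* is a proper convex function $\psi:X\to\mathbb R\cup\{+\infty\}$ such that $\psi+\varphi$ has exactly one minimizer $y$ for every $\varphi\in\mathcal P$. The *answer* to the query is $(y,\varphi(y),\nabla\varphi(y))$.

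A *method* is any collection of rules that determine $x^k$ and the $(k+1)$-st query from the first $k$ answers, for $k=0,1,\dots$

The indicator function of a point is a query, and it produces an ordinary evaluation. For a strongly convex kernel on $\mathcal H$, the sum of $\lambda^{-1}D(\cdot,x)$ and the indicator function of $C$ produces an exact Bregman proximal step.

An algorithm with finitely many queries per iteration fits the definition after we repeat its iterates. The rules need not be continuous or computable.

### 3.1. Failure of norm convergence

We consider methods that satisfy one of two conditions.

**Condition 3.2.** The space $X$ is infinite-dimensional, $f$ is a kernel, and $C=X$. For every $\varphi\in\mathcal P$, the iterates are recession monotone with respect to $\mathrm{Sol}(\nabla\varphi,C)$.

**Condition 3.3.** The space $X=\mathcal H$ is infinite-dimensional, $f$ is a strongly convex kernel, and $x^0\in\operatorname{int}C$. The first $k$ answers also determine a number $\delta_k\ge0$, with $\delta_0=0$. For every $\varphi\in\mathcal P$, we have $\delta_k\to0$, and (1.2) holds with $\mathcal F=\nabla\varphi$.

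**Theorem 3.4.** *Suppose that a method satisfies Condition 3.2 or Condition 3.3. Then there is $\varphi\in\mathcal P$ for which its iterates do not converge in norm to a point of $\mathrm{Sol}(\nabla\varphi,C)$.*

We build $\varphi$ while the method runs. At each finite time the answers are consistent with a solution set that is a translated cone, and we shrink this cone as fast as a certain inequality allows. The inequality keeps the tangent function $\ell_{x^k}$ small at the apex. Norm convergence would then be impossible whether the shrinking stops or continues forever.

*Proof.* Replace $f$ by $D(\cdot,x^0)$, so that $f\ge0$, $f(x^0)=0$ and $\nabla f(x^0)=0$.

**Step 1: coordinates.** We choose a Hilbert space $E$ with an orthonormal sequence $\{e_i\}_{i\ge0}$, a linear map $\Lambda:X\to E$ with $\|\Lambda\|\le1$, and vectors $u_i\in X$ with $\Lambda u_i=e_i$. We also choose $\rho,b>0$ such that $a_0=x^0-\rho u_1$ satisfies

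$$f\ge b\quad\text{on }a_0+\mathbb Ru_0+\ker\Lambda. \tag{3.1}$$

Under Condition 3.2, take $\hat x$ with $b:=f(\hat x)>0$. Convexity gives $\langle\nabla f(\hat x),\hat x-x^0\rangle\ge b$. There is a biorthogonal system $(u_i,u_i^*)_{i\ge0}$ in which $u_1^*$ is a negative multiple of $\nabla f(\hat x)$. Indeed, start with the pair of index $1$, choose each new vector nonzero in the common kernel of the earlier functionals, and obtain its functional from the Hahn–Banach theorem.

Rescale the system so that $\sum\|u_i^*\|^2\le1$. Let $E=\ell^2$, $\Lambda x=(\langle u_i^*,x\rangle)_{i\ge0}$ and $\rho=\langle u_1^*,x^0-\hat x\rangle>0$. On the set in (3.1), the functional $u_1^*$ equals $\langle u_1^*,\hat x\rangle$. Therefore $f\ge\ell_{\hat x}=b$ there.

Under Condition 3.3, take $E=\mathcal H$, $\Lambda=I$, $u_i=e_i$ and $b=\rho^2/2$. Strong convexity gives (3.1). By continuity of $f$, we can choose $\rho$ so small that

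$$\|a-x^0\|\le2\rho\ \text{ and }\ \|d\|^2\le2f(a)\quad\Longrightarrow\quad a+2d\in\operatorname{int}C. \tag{3.2}$$

**Step 2: positions.** For a convex $1$-Lipschitz function $g:E\to\mathbb R$, put $\varphi_g=\hat g\circ\Lambda$. Suppose that $\varphi_g\in\mathcal P$, and run the method on it. If $y_i$ is the point in the $i$-th answer, call $\operatorname{prox}_g(\Lambda y_i)$ the $i$-th *witness*. Lemma 2.5 and induction give the following statement.

> (W) If $g'\ge g$, $\varphi_{g'}\in\mathcal P$, and $g'=g$ at the first $k$ witnesses of $g$, then the two runs have the same first $k$ answers and witnesses.

Indeed, once the $i$-th query $\psi$ is the same in both runs, $\psi+\varphi_{g'}$ majorizes $\psi+\varphi_g$ with equality at $y_i$. So $y_i$ minimizes both functions.

Let $\omega(r)=\sqrt{1+r^2}-1$. A *position of rank $k$* is a tuple $(g,t,a,\varepsilon)$, where $g$ is convex and $1$-Lipschitz, $1\le t<\infty$, $a\in C\cap(a_0+\mathbb Ru_0)$ and $0<\varepsilon\le1$. Writing $Z=\Lambda a+K_t$ and $m=\inf g$, we require that

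$$g=m\text{ on }Z,\qquad g\ge m+\varepsilon\,\omega(\operatorname{dist}(\cdot,Z)),\qquad g>m\text{ at the first }k\text{ witnesses}.$$

The first two requirements imply $\varphi_g\in\mathcal P$ and

$$\mathrm{Sol}(\nabla\varphi_g,C)=C\cap(a+\Lambda^{-1}K_t). \tag{3.3}$$

A *successor* is a position $(g',t',a',\varepsilon')$ of rank $k+1$ such that $g'\ge g$, with equality at the first $k$ witnesses, and

$$t'\ge t,\qquad\|\Lambda(a'-a)\|\le m'-m\le\varepsilon^2,\qquad\varepsilon'\le\varepsilon/2. \tag{3.4}$$

The initial position, of rank $0$, is $(g_0,1,a_0,\varepsilon_0)$, where $2\varepsilon_0^2\le\min\{1,\rho\}$ and $g_0=\varepsilon_0\,\omega(\operatorname{dist}(\cdot,\Lambda a_0+K_1))$. We consider only positions reached from it through successors. The bounds (3.4) then force $\|\Lambda(a-a_0)\|\le\rho$. Under Condition 3.3 this gives $\|a-x^0\|\le2\rho$, so $a\in C$ holds automatically by (3.2).

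*Claim.* Given a position, a finite $t'\ge t$ and a neighborhood $U$ of $a$, there is a successor with parameter $t'$ and $a'\in U$.

Let $\psi$ be the $(k+1)$-st query. Since $0\in\mathcal P$, it has a unique minimizer $q$. Choose $\gamma\in(0,\varepsilon^2]$ with $g>m+\gamma$ at the first $k$ witnesses. Next choose $a'\in U\cap(a+\mathbb Ru_0)$ with

$$\|\Lambda(a'-a)\|<\gamma,\qquad\langle\Lambda a',e_0\rangle\ne\langle\Lambda q,e_0\rangle.$$

Put $Z'=\Lambda a'+K_{t'}$. Then $\Lambda q\notin Z'$. Moreover, $g<m+\gamma$ on $Z'$, because $g$ is $1$-Lipschitz and $K_{t'}\subset K_t$. Define

$$g'=\max\{g,\ m+\gamma+\varepsilon'\omega(\operatorname{dist}(\cdot,Z'))\},$$

with $\varepsilon'\in(0,\varepsilon/2]$ so small that $g'=g$ at the first $k$ witnesses. The minimum of $g'$ is $m'=m+\gamma$, and it is attained exactly on $Z'$.

By (W), it remains to check that the new witness $p=\operatorname{prox}_{g'}(\Lambda y_{k+1})$ is not in $Z'$. Near each point of $Z'$, the function $g'$ equals the second term of the maximum. Since $\omega'(0)=0$, we have $\partial g'=\{0\}$ on $Z'$. If $p\in Z'$, it follows that $\Lambda y_{k+1}=p$ and $\nabla\varphi_{g'}(y_{k+1})=0$. A minimizer of $\psi+\varphi_{g'}$ at which $\nabla\varphi_{g'}$ vanishes minimizes the convex function $\psi$. Hence $y_{k+1}=q$, contradicting $\Lambda q\notin Z'$. This proves the claim.

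**Step 3: limits.** Let $(g_k,t_k,a_k,\varepsilon_k)$ be an infinite chain of successors. By (3.4),

$$a_k\to\bar a\in C,\qquad t_k\to\bar t\le\infty,\qquad m_k\to\bar m,\qquad\bar m-m_k\le2\varepsilon_k^2.$$

Since $g_k\le m_k+\|\cdot-\Lambda a_k\|$, the function $\bar g=\sup_kg_k$ is finite, convex and $1$-Lipschitz. Also $\bar g\ge\bar m$.

On $\Lambda\bar a+K_{\bar t}$ we have $g_k\le m_k+\|\Lambda(\bar a-a_k)\|$, so $\bar g=\bar m$ there. Conversely, if $\bar g(w)=\bar m$, then

$$\omega(\operatorname{dist}(w,\Lambda a_k+K_{t_k}))\le(\bar m-m_k)/\varepsilon_k\to0.$$

Lemma 2.4 then gives $w\in\Lambda\bar a+K_{\bar t}$. Thus $\bar\varphi=\varphi_{\bar g}$ belongs to $\mathcal P$, and

$$\mathrm{Sol}(\nabla\bar\varphi,C)=C\cap(\bar a+\Lambda^{-1}K_{\bar t}). \tag{3.5}$$

All later functions in the chain agree with $g_k$ at its first $k$ witnesses, and hence so does $\bar g$. By (W), the runs on $\bar\varphi$ and $\varphi_{g_k}$ agree up to time $k$.

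**Step 4: choice of the chain.** Put $c=1$ and $\delta_k=0$ under Condition 3.2, and put $c=2$ under Condition 3.3. Define

$$\Phi_k(a,d)=\ell_{x^k}(a)+c\,D(a+d,x^k)+\delta_k.$$

Because $\ell_{x^k}$ is affine,

$$\Phi_k(a,d)=\begin{cases}f(a+d)-\langle\nabla f(x^k),d\rangle,&c=1,\\[2pt] 2f(a+d)-f(a+2d)+D(a+2d,x^k)+\delta_k,&c=2.\end{cases}$$

Consider a position $(g',t',a',\varepsilon')$ of rank $k+1$. Applying the assumed condition to $\varphi_{g'}$ and using (3.3), we obtain

$$\Phi_{k+1}(a',d)\le\Phi_k(a',d)\quad\text{whenever }\Lambda d\in K_{t'}\text{ and }a'+2d\in C. \tag{3.6}$$

Let $\beta(t)=b\big(\frac12-\frac1{4t}\big)$ for $1\le t\le\infty$. Say that a position $(g,t,a,\varepsilon)$ of rank $k$ *admits* a finite $t'\ge t$ if some $d\in X$ satisfies

$$\Lambda d\in K_{t'},\qquad a+2d\in\operatorname{int}C,\qquad\Phi_k(a,d)<\beta(t'). \tag{3.7}$$

Call the position *good* if it admits its own parameter $t$. The initial position is good: for $d=\rho u_1$ we have $\Phi_0(a_0,d)=0$, and under Condition 3.3 the interior requirement follows from (3.2).

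If a position admits $t'$, then it has a good successor with parameter $t'$. Indeed, (3.7) persists when $a$ moves in a small neighborhood, and we can apply the claim and (3.6).

We now choose a chain of good positions greedily. At rank $k$, let $\tau_k$ be the supremum of $t'-t_k$ over all admitted $t'$. Take a good successor with

$$t_{k+1}-t_k\ge\tfrac12\min\{1,\tau_k\}. \tag{3.8}$$

Let $\bar\varphi$ be the limit problem from Step 3.

**Step 5: the method fails on $\bar\varphi$.** Suppose that $x^k\to\bar x\in\mathrm{Sol}(\nabla\bar\varphi,C)$ in norm. Put $\bar d=\bar x-\bar a$, so that $\Lambda\bar d\in K_{\bar t}$. Every position of the chain is good, and $\Phi_k(a_k,d)\ge\ell_{x^k}(a_k)$. Hence $\ell_{x^k}(a_k)<\beta(t_k)$, and in the limit

$$\ell_{\bar x}(\bar a)\le\beta(\bar t)\le b/2. \tag{3.9}$$

*Case $\bar t=\infty$.* Here $\bar d\in\ker\Lambda$. Under Condition 3.3 this means $\bar d=0$. Under Condition 3.2, both $\bar d$ and $-\bar d$ are recession directions of (3.5), so $\langle\nabla f(x^k),\bar d\rangle=\langle\nabla f(x^0),\bar d\rangle=0$ for all $k$. In either case $\langle\nabla f(\bar x),\bar d\rangle=0$. By (3.1), $\ell_{\bar x}(\bar a)=f(\bar x)\ge b$, which contradicts (3.9).

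*Case $\bar t<\infty$.* First, $\bar a+2\bar d\in\operatorname{int}C$. This is trivial under Condition 3.2. Under Condition 3.3, inequality (1.2) with $z=\bar a$ gives $\frac12\|\bar d\|^2\le D(\bar a,\bar x)\le D(\bar a,x^0)=f(\bar a)$, and (3.2) applies.

Let $j=\lfloor\bar t\rfloor$. For $t'\in(\bar t,j+1]$, Lemma 2.4 provides

$$d'=\bar d+\tau(u_{j+1}-u_j),\qquad\Lambda d'\in K_{t'},\qquad0\le\tau\le2(t'-\bar t)\|\bar d\|.$$

Gâteaux differentiability in the fixed direction $u_{j+1}-u_j$ gives $D(\bar a+d',\bar x)=o(t'-\bar t)$. Since $\beta'(\bar t)>0$, inequality (3.9) lets us fix $t'>\bar t$ with

$$\ell_{\bar x}(\bar a)+c\,D(\bar a+d',\bar x)<\beta(t'),\qquad\bar a+2d'\in\operatorname{int}C.$$

The left side of the first inequality is $\lim_k\Phi_k(a_k,d')$. Therefore every position of large rank in the chain admits $t'$, and $\tau_k\ge t'-\bar t$ for all large $k$. By (3.8), $t_k\to\infty$, a contradiction. □

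**Remark 3.5.** By Lemma 2.3, Condition 3.2 holds for unconstrained mirror descent, the Bregman proximal point and extragradient methods, and Popov's method, under any deterministic rule for nonnegative step sizes that fits Definition 3.1.

Now let $f=\frac12\|\cdot\|^2$ on $\mathcal H$. By induction, the condition holds for every recursion $x^{k+1}-x^k=\mu_k(x^k-x^{k-1})-\lambda_k\mathcal F(y^k)$ with $\mu_k,\lambda_k\ge0$ and $x^{-1}=x^0$. This includes the heavy ball method and Nesterov's method. The condition also passes to Cesàro means, since the means of a nondecreasing real sequence are nondecreasing. So the failures of norm convergence for the proximal point method, for FISTA and for Cesàro means of firmly nonexpansive iterates [14, 11, 6] have a common cause.

### 3.2. Convergence

We now show that the right side of (2.4) cannot be lowered by any fixed multiple of the step length. Let $f$ be a strongly convex kernel on $\mathcal H$. Assume that $\mathcal F$ is monotone and $L$-Lipschitz on $C$, and that $S=\mathrm{Sol}(\mathcal F,C)\ne\emptyset$.

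**Algorithm 3.6.** Choose $x^0\in\mathcal H$, $y^{-1}\in C$, $\theta\in[0,\frac12]$ and $\lambda>0$ with

$$\kappa:=\tfrac12\big(1-\lambda L(1+\sqrt2+10\theta)\big)>0.$$

For $k\ge0$, compute

$$\begin{aligned}
y^k&=\Pi_C\nabla f^*\big(\nabla f(x^k)-\lambda\mathcal F(y^{k-1})\big),\\
T_k&=\{w:\langle\nabla f(x^k)-\lambda\mathcal F(y^{k-1})-\nabla f(y^k),w-y^k\rangle\le0\},\\
v^k&=\Pi_{T_k}\nabla f^*\big(\nabla f(x^k)-\lambda\mathcal F(y^k)\big).
\end{aligned}$$

With $r_k=\|v^k-x^k\|$, set

$$\alpha_k=\frac{\theta r_k}{1+\sum_{i\le k}r_i+\|\nabla f(v^k)-\nabla f(x^0)\|},\qquad
x^{k+1}=\nabla f^*\big((1-\alpha_k)\nabla f(v^k)+\alpha_k\nabla f(x^0)\big).$$

For $\theta=0$ this is the iteration of [13], with its step range $\lambda<(\sqrt2-1)/L$. In general $\alpha_k\le\theta$ and

$$\|x^{k+1}-v^k\|\le\|\nabla f(x^{k+1})-\nabla f(v^k)\|\le\theta r_k. \tag{3.10}$$

Write

$$\sigma_k=\|y^k-x^k\|^2+\|v^k-y^k\|^2,\qquad\delta_k=\tfrac{\lambda L}2\|x^k-y^{k-1}\|^2,\qquad V_k(w)=D(w,x^k)+\delta_k.$$

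The next estimate adapts [13, Lemma 3.5].

**Lemma 3.7.** *For all $w\in C$ and $k\ge0$,*

$$D(w,v^k)+(1+2\theta)\delta_{k+1}+\kappa\sigma_k+\lambda\langle\mathcal F(y^k),y^k-w\rangle\le V_k(w). \tag{3.11}$$

*Proof.* By (2.3), $C\subset T_k$. Applying (2.3) to $v^k$ gives

$$\lambda\langle\mathcal F(y^k),v^k-w\rangle\le\langle\nabla f(v^k)-\nabla f(x^k),w-v^k\rangle. \tag{3.12}$$

Since $v^k\in T_k$, we also have

$$\lambda\langle\mathcal F(y^{k-1}),y^k-v^k\rangle\le\langle\nabla f(y^k)-\nabla f(x^k),v^k-y^k\rangle.$$

Put $p=\|y^k-x^k\|$ and $q=\|v^k-y^k\|$. Adding the two inequalities and using (2.1), strong convexity and Lipschitz continuity, we get

$$\begin{aligned}
D(w,v^k)+\lambda\langle\mathcal F(y^k),y^k-w\rangle
&\le D(w,x^k)-\tfrac12\sigma_k+\lambda Lq\big(p+\|x^k-y^{k-1}\|\big)\\
&\le V_k(w)-\tfrac12\sigma_k+\tfrac{\lambda L}2\big((1+\sqrt2)p^2+\sqrt2\,q^2\big).
\end{aligned}$$

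By (3.10), $\|x^{k+1}-y^k\|^2\le(q+\theta(p+q))^2\le q^2+4\theta\sigma_k$. Hence $(1+2\theta)\delta_{k+1}\le\frac{\lambda L}2(q^2+10\theta\sigma_k)$. Adding this to the previous display proves (3.11). □

**Theorem 3.8.** *Assume in addition that $\theta>0$ and that $\nabla f$ is uniformly continuous on bounded sets. Then the sequence $\{x^k\}$ of Algorithm 3.6 converges in norm to a point of $S$. For every recession direction $d$ of $S$,*

$$\langle\nabla f(x^{k+1})-\nabla f(x^k),d\rangle\ge-2\theta\|x^{k+1}-x^k\|\,\|d\|. \tag{3.13}$$

*Proof.* For $z\in S$ we have $\langle\mathcal F(y^k),y^k-z\rangle\ge0$, so $D(z,v^k)\le D(z,x^k)+\delta_k$. As in Lemma 2.3, it follows that $\langle\nabla f(v^k)-\nabla f(x^k),d\rangle\ge0$. Inequality (3.10) gives $r_k\le2\|x^{k+1}-x^k\|$, and (3.13) follows.

The right side of (2.2) is convex in $\xi$, with gradient $\nabla f^*(\xi)-w$. Therefore

$$D(w,x^{k+1})\le(1-\alpha_k)D(w,v^k)+\alpha_kB_k(w),$$

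where

$$B_k(w)=\min\{D(w,x^0),\ \langle\nabla f(x^0)-\nabla f(w),x^{k+1}-w\rangle\}.$$

The first bound in the minimum is convexity. For the second, apply the gradient inequality at $\nabla f(x^{k+1})$ to the point $(1-\alpha_k)\nabla f(v^k)+\alpha_k\nabla f(w)$. Since $(1-\alpha_k)(1+2\theta)\ge1$, Lemma 3.7 yields, for $w\in C$,

$$V_{k+1}(w)\le(1-\alpha_k)\big(V_k(w)-\kappa\sigma_k-\lambda\langle\mathcal F(y^k),y^k-w\rangle\big)+\alpha_kB_k(w). \tag{3.14}$$

In particular, $V_k(z)\le\max\{V_0(z),D(z,x^0)\}$ for $z\in S$. Together with (3.11), this shows that $x^k$, $y^k$, $v^k$ and $\nabla f(v^k)$ are bounded.

*Case $\sum r_k<\infty$.* By (3.10), $x^k$ converges in norm to some $\bar x$. Also $\sum\alpha_k<\infty$, so (3.14) with $w\in S$ gives $\sum\sigma_k<\infty$. Thus $y^k\to\bar x\in C$. If $\langle\mathcal F(\bar x),\bar x-w\rangle>0$ for some $w\in C$, then (3.14) forces $V_k(w)\to-\infty$, which is impossible. Hence $\bar x\in S$.

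*Case $\sum r_k=\infty$.* Now $\alpha_k\to0$, and $\sum\alpha_k=\infty$ by the Abel–Dini theorem. Let $z=\Pi_S(x^0)$. Put $\gamma_k=B_k(z)-\kappa\sigma_k/(2\alpha_k)$ if $\alpha_k>0$, and $\gamma_k=0$ otherwise. By (3.14),

$$V_{k+1}(z)\le(1-\alpha_k)V_k(z)+\alpha_k\gamma_k.$$

Suppose that $\gamma_k\ge\eta>0$ along a subsequence. Along it, $\sigma_k\le2\alpha_kD(z,x^0)/\kappa\to0$. After passing to a further subsequence, $y^k$ and $x^{k+1}$ converge weakly to the same point $\bar y\in C$. By monotonicity, (3.12) and uniform continuity of $\nabla f$,

$$\langle\mathcal F(w),\bar y-w\rangle\le\limsup\langle\mathcal F(y^k),y^k-w\rangle\le0\quad\text{for all }w\in C.$$

Thus $\bar y\in S$. By (2.3), $\limsup B_k(z)\le0$ along this subsequence, contradicting $B_k(z)\ge\gamma_k\ge\eta$. Hence $\limsup\gamma_k\le0$. Lemma 2.6 gives $V_k(z)\to0$, so $x^k\to z$. □

## 4. An explicit example

The problem in Theorem 3.4 depends on the method and on the kernel. We now give one problem that works for all methods with polynomial bounds.

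Let $\mathcal H$ be infinite-dimensional, and form the cones (2.5) in $E=\mathcal H$. For $n\ge1$, put $t_n=n^{1/4}$, $Q_n=K_{t_n}$ and $\varepsilon_n=2^{-(2n)!}$. Define

$$\varphi(x)=\frac12\sum_{n\ge1}\varepsilon_n\operatorname{dist}(x,Q_n)^2,\qquad\mathcal F=\nabla\varphi=\sum_{n\ge1}\varepsilon_n(I-P_{Q_n}), \tag{4.1}$$

where $P_{Q_n}$ is the metric projection. The mapping $\mathcal F$ is monotone and $1$-Lipschitz, and $\mathrm{Sol}(\mathcal F,\mathcal H)=\bigcap_nQ_n=\{0\}$.

For $A\ge1$, call a sequence $\{x^k\}$ *$A$-regular* if the following hold for all $k\ge0$.

- **(R1)** $D(0,x^k)\le A$.
- **(R2)** $\nabla f(x^k)-\nabla f(x^{k+1})$ is a finite sum $\sum_i\lambda_i\mathcal F(w_i)$ with $\lambda_i\ge0$ and $\sum_i\lambda_i\|w_i\|\le A(k+1)^A$.
- **(R3)** $\min_{k\le i\le2k}\varphi(x^i)\le A(k+1)^{-1/A}$.

**Theorem 4.1.** *Let $f$ be a Fréchet differentiable strongly convex kernel on $\mathcal H$. Suppose that a sequence $\{x^k\}$ is assigned to each starting point $x^0\in\mathcal H$. Assume that for every $R$ there is $A$ such that the sequence is $A$-regular whenever $D(0,x^0)\le R$. Then $\liminf_k\|x^k\|>0$ for all $x^0$ in a dense open subset of $\mathcal H$.*

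*Proof.* Replace $f$ by $D(\cdot,0)$. Write $\xi^k=\nabla f(x^k)$ and $h_k=D(0,x^k)=f^*(\xi^k)$. We first prove the following statement.

> (E) For all $A\ge1$ and $\delta>0$ there is $J$ such that every $A$-regular sequence with $\langle\xi^0,e_{j_0}\rangle>\delta$ for some $j_0\ge J$ satisfies $\liminf h_k>0$.

**Step 1: time scales.** Choose $r>0$ with $f\le1$ on the closed ball of radius $r$ about $0$. By (R1), $r\|\xi^k\|-1\le h_k\le A$ and $\|x^k\|^2\le2A$. Thus $\|x^k\|,\|\xi^k\|\le M$, where $M\ge1$ depends only on $f$ and $A$.

Put $N_n=2^{(2n+1)!}$. For all $n$ beyond a bound depending only on $A$,

$$2AN_n^{-1/A}/\varepsilon_n\le4^{-n},\qquad2\varepsilon_{n+1}A(2N_n)^{A+1}\le2^{-n}.$$

We consider only such $n$. By (R3), there is $k_n\in[N_n,2N_n]$ with

$$\operatorname{dist}(x^{k_n},Q_n)\le2^{-n}. \tag{4.2}$$

The indices $k_n$ increase with $n$.

Let $d\in Q_n$. For $m\le n$ we have $d\in Q_m$, so $\langle w-P_{Q_m}w,d\rangle\le0$. For every $m$ we have $\|w-P_{Q_m}w\|\le\|w\|$. Hence $\langle\mathcal F(w),d\rangle\le2\varepsilon_{n+1}\|w\|\|d\|$, and (R2) gives

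$$\langle\xi^l-\xi^k,d\rangle\ge-2^{-n}\|d\|\qquad(d\in Q_n,\ \ 0\le k\le l\le2N_n). \tag{4.3}$$

**Step 2: passing from one cone to the next.** Let $j^4\le n<(j+1)^4$. Then $j\le t_n<t_{n+1}\le j+1$ and $t_{n+1}-t_n\le1/(4j^3)$. Put $p=P_{Q_n}x^{k_n}$. By Lemma 2.4,

$$p'=p+\tau_n(e_{j+1}-e_j)\in Q_{n+1}\quad\text{for some }\tau_n\in[0,2M(t_{n+1}-t_n)],$$

and $\|p'\|\le2M$. For $k_n\le k\le k_{n+1}$, convexity of $f^*$, (4.2) and (4.3) yield

$$h_k-h_{k_n}\ge\langle\xi^k-\xi^{k_n},x^{k_n}\rangle\ge-3M2^{-n}-\tau_n\langle\xi^k-\xi^{k_n},e_{j+1}-e_j\rangle. \tag{4.4}$$

The last term has absolute value at most $6M^2(t_{n+1}-t_n)$.

**Step 3: summing the losses.** Put $\Delta_n=\xi^{k_{n+1}}-\xi^{k_n}$ and $\eta=j^{-3/2}$. We claim that

$$\sum_{j^4\le n<(j+1)^4}\tau_n\langle\Delta_n,e_{j+1}-e_j\rangle\le14M^2\eta. \tag{4.5}$$

Write $t_{n+1}=j+s$. For the indices with $1-s<\eta$, the increments $t_{n+1}-t_n$ sum to at most $2\eta$. These indices contribute at most $12M^2\eta$.

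For the remaining indices, use the vectors $e_{j+1}$ and $w=(1-s)e_j+se_{j+1}$. Both lie in $Q_{n+1}$, and $e_{j+1}-w=(1-s)(e_{j+1}-e_j)$. By (4.3), the number $b_n=\langle\Delta_n,e_{j+1}\rangle+2^{-n}$ is nonnegative for every index in (4.5). For the remaining indices, (4.3) also gives

$$\langle\Delta_n,e_{j+1}-e_j\rangle\le\frac{b_n}{1-s}\le\frac{b_n}\eta.$$

Telescoping shows that the numbers $b_n$ sum to at most $2M+1$. Since $\tau_n\le M\eta^2/2$, the remaining indices contribute at most $2M^2\eta$. This proves (4.5).

**Step 4: proof of (E).** Let $n_0=j_0^4$. Summing (4.4) with the help of (4.5), we obtain

$$\liminf_kh_k\ge h_{k_{n_0}}-6M2^{-n_0}-14M^2\sum_{j\ge j_0}j^{-3/2}.$$

Indices between $k_n$ and $k_{n+1}$ are included, because the loss in (4.4) tends to zero.

By Fréchet differentiability at $0$, there is $\rho>0$, depending only on $f$ and $\delta$, such that $f(x)\le\delta\rho/2$ whenever $\|x\|=\rho$. Since $e_{j_0}\in Q_{n_0}$, inequality (4.3) gives

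$$h_{k_{n_0}}\ge\rho\langle\xi^{k_{n_0}},e_{j_0}\rangle-f(\rho e_{j_0})\ge\rho\,(\delta/2-2^{-n_0}).$$

For large $j_0$, the last two displays prove (E). The function $D(0,\cdot)$ is continuous and vanishes at $0$, so $\liminf h_k>0$ implies $\liminf\|x^k\|>0$.

**Step 5: density.** Given $x\in\mathcal H$ and $\delta>0$, let $z_j=\nabla f^*(\nabla f(x)+2\delta e_j)$. Then $\|z_j-x\|\le2\delta$ and $\langle\nabla f(z_j),e_j\rangle\to2\delta$. Since $f^*$ is bounded on bounded sets, there is $R$ with $D(0,z_j)<R$ for all $j$. For large $j$, the open set

$$\{x^0:\ D(0,x^0)<R,\ \ \langle\nabla f(x^0),e_j\rangle>\delta\}$$

contains $z_j$, and (E) applies to all its points. The union of these sets, over all $x$ and $\delta$, is open and dense. □

**Corollary 4.2.** *Let $\mathcal F$ be given by (4.1), and let $C=\mathcal H$. Take any Fréchet differentiable strongly convex kernel and any $\lambda\in(0,\sqrt2-1)$. Then Gibali's method, that is, Algorithm 3.6 with $\theta=0$ and $y^{-1}=x^0$, converges weakly to $0$ from every starting point. For a dense open set of starting points, $\liminf\|x^k\|>0$.*

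*Proof.* Here $T_k=\mathcal H$, so $\nabla f(x^k)-\nabla f(x^{k+1})=\lambda\mathcal F(y^k)$. Convexity gives $\langle\mathcal F(y),y\rangle\ge\varphi(y)$. Lemma 3.7 with $w=0$ therefore yields

$$D(0,x^k)\le D(0,x^0),\qquad\sum_k\big(\kappa\sigma_k+\lambda\varphi(y^k)\big)\le D(0,x^0).$$

These bounds give (R1) and (R2). By (4.1), $\varphi(x^k)\le2\varphi(y^k)+\sigma_k$, so

$$\sum_k\varphi(x^k)\le(2/\lambda+1/\kappa)\,D(0,x^0).$$

This gives (R3), and Theorem 4.1 applies. Finally, $\{x^k\}$ is bounded and $\varphi(x^k)\to0$. By weak lower semicontinuity of $\varphi$, its only weak cluster point is $0$. □

## 5. Conclusions

In infinite dimensions, no everywhere finite Fréchet differentiable strongly convex kernel turns the weak convergence theorem of [13] into a strong one. More generally, within the model of Definition 3.1, a method that converges in norm on all solvable unconstrained smooth convex problems must violate (2.4), and hence Fejér monotonicity, for every kernel. For the kernels of Theorem 3.8, an arbitrarily small violation is enough.

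Two cases remain open. Theorem 3.4 concerns deterministic methods, and we have not proved its analogue for arbitrary randomized ones. Our kernels are finite on the whole space, so kernels with a restricted domain, such as the entropy, need a separate analysis.

## References

[1] J.-B. Baillon, *Un exemple concernant le comportement asymptotique de la solution du problème $du/dt+\partial\varphi(u)\ni0$*, J. Funct. Anal. **28** (1978), 369–376.

[2] H. H. Bauschke, J. M. Borwein and P. L. Combettes, *Bregman monotone optimization algorithms*, SIAM J. Control Optim. **42** (2003), 596–636.

[3] H. H. Bauschke and P. L. Combettes, *A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces*, Math. Oper. Res. **26** (2001), 248–264.

[4] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, Cham, 2017.

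[5] H. H. Bauschke, E. Matoušková and S. Reich, *Projection and proximal point methods: convergence results and counterexamples*, Nonlinear Anal. **56** (2004), 715–738.

[6] H. H. Bauschke and Tran Thanh Tung, *Cesàro means of firmly nonexpansive iterates need not converge strongly*, arXiv:2605.25491, 2026.

[7] H. H. Bauschke and Tran Thanh Tung, *A family of alternating projection examples whose Cesàro means fail to converge strongly*, arXiv:2611.14829, 2026.

[8] H. Brezis and F. E. Browder, *A general principle on ordered sets in nonlinear functional analysis*, Adv. Math. **21** (1976), 355–364.

[9] M. N. Bùi and P. L. Combettes, *The Douglas–Rachford algorithm converges only weakly*, SIAM J. Control Optim. **58** (2020), 1118–1120.

[10] Y. Censor, A. Gibali and S. Reich, *The subgradient extragradient method for solving variational inequalities in Hilbert space*, J. Optim. Theory Appl. **148** (2011), 318–335.

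[11] *FISTA converges only weakly*, preprint, arXiv:2612.10287, 2026.

[12] A. Genel and J. Lindenstrauss, *An example concerning fixed points*, Israel J. Math. **22** (1975), 81–86.

[13] A. Gibali, *A new Bregman projection method for solving variational inequalities in Hilbert spaces*, Pure Appl. Funct. Anal. **3** (2018), 403–415.

[14] O. Güler, *On the convergence of the proximal point algorithm for convex minimization*, SIAM J. Control Optim. **29** (1991), 403–419.

[15] C. Guzmán and A. Nemirovski, *On lower complexity bounds for large-scale smooth convex optimization*, J. Complexity **31** (2015), 1–14.

[16] B. Halpern, *Fixed points of nonexpanding maps*, Bull. Amer. Math. Soc. **73** (1967), 957–961.

[17] S. He, H.-K. Xu, Q.-L. Dong and N. Mei, *Convergence analysis of the Halpern iteration with adaptive anchoring parameters*, Math. Comp. **93** (2024), 327–345.

[18] H. S. Hundal, *An alternating projection that does not converge in norm*, Nonlinear Anal. **57** (2004), 35–61.

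[19] F. Kohsaka and W. Takahashi, *Strong convergence of an iterative sequence for maximal monotone operators in a Banach space*, Abstr. Appl. Anal. **2004** (2004), 239–249.

[20] G. M. Korpelevich, *The extragradient method for finding saddle points and other problems*, Ekon. Mat. Metody **12** (1976), 747–756.

[21] Yu. V. Malitsky and V. V. Semenov, *An extragradient algorithm for monotone variational inequalities*, Cybernet. Systems Anal. **50** (2014), 271–277.

[22] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[23] R. R. Phelps, *Convex Functions, Monotone Operators and Differentiability*, 2nd ed., Lecture Notes in Math. 1364, Springer, Berlin, 1993.

[24] L. D. Popov, *A modification of the Arrow–Hurwicz method for search of saddle points*, Math. Notes **28** (1980), 845–848.

[25] R. T. Rockafellar, *Monotone operators and the proximal point algorithm*, SIAM J. Control Optim. **14** (1976), 877–898.

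[26] V. V. Semenov, *A version of the mirror descent method to solve variational inequalities*, Cybernet. Systems Anal. **53** (2017), 234–243.

[27] H.-K. Xu, *Iterative algorithms for nonlinear operators*, J. London Math. Soc. **66** (2002), 240–256.
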